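\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,booktabs}
\usepackage[title]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{^\intercal}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How Much Must Calibration Amplify Contamination?\\ Minimax Rates for Outcome-Blind Survey Weights}
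\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration adjusts survey weights to known population means, so a few false records can distort the weights of all the honest ones. We determine how much of this damage is unavoidable. We consider $n$ independent draws, a bounded design-weighted outcome, and $p$ auxiliary variables within Mahalanobis distance $t$ of their known mean, where $2p\le t^2\le n^\kappa$ and $\kappa<1/3$. Weights may use the auxiliary data and this mean, but not the outcome. On clean data, their worst-case excess risk over the regression estimator must be below that of the design weights by a fixed fraction. We obtain: (i) the order of the minimax root mean square error at every contamination level up to $1/2$, under Huber, adaptive and targeted contamination; (ii) the orders of the unavoidable amplification relative to the design weights, which are $p^{1/4}$, $\min\{(t^2\log n)^{1/4},p^{1/2}\}$ and $p^{1/2}$, respectively; (iii) one weighting, linear calibration with three checks, that attains all these rates without knowing the type or level of contamination; and (iv) an outcome-specific estimator with bounded amplification, which shows that the loss is the price of outcome-blind weights. The upper bounds carry over to minimum Hellinger distance estimators in well-identified categorical models with cell probabilities bounded below. The lower bounds already hold for binary outcomes.
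\end{abstract}

\section{Introduction}

A survey is usually released with one column of weights. These are calibrated so that the sample reproduces known population means of auxiliary variables \citep{DS92}, and they are then applied to every outcome that a user may study. Calibration reduces variance, but it also makes each weight depend on every record. If some records carry false auxiliary values, the honest records are reweighted to compensate. An analyst who later finds and removes the false records is still left with distorted weights.

Kepplinger and Vidyashankar \citep{KV25} carry the minimum Hellinger distance estimator (MHDE) of Beran \citep{Beran77} over to complex surveys, aiming at efficiency on clean data together with stability under contamination. They warn that calibration can amplify the effect of outliers. Their robustness theory concerns the population functional and does not quantify this effect. In the sequel for ordinal data, contaminated units keep their original weights \citep{WKV26}. The literature on robust survey estimation \citep{Chambers86,Duchesne99,BA04,BHR13} mainly treats large but correct values, using adjustments that depend on the outcome. Efficiency with a growing number of benchmarks has been studied for clean data \citep{CG22}. This leaves a basic question: can one set of weights have both the precision of calibration and the stability of the design weights?

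We show that it cannot when the number $p$ of benchmarks is large, and we find the order of the loss. The setting is that of $n$ independent draws with a bounded outcome and auxiliary vectors of Mahalanobis radius $t$, where $2p\le t^2\le n^\kappa$ and $\kappa<1/3$. If a fraction $\eps$ of the records is false, the design weights have worst-case error of order $\eps+n^{-1/2}$. Any outcome-blind weighting that is efficient in the weak sense of \eqref{eq:eff} below multiplies this error by at least a constant times $p^{1/4}$, for some population and some Huber contamination. This factor is attainable, although the influence function of ordinary calibration suggests a factor $t\ge\sqrt p$. We obtain matching upper and lower bounds for every $\eps\le1/2$, and also for two stronger types of contamination.

The closest mathematical work is on robust testing of a Gaussian mean \citep{Narayanan22,CHLLN23}. Under adaptive contamination, the detection radius there is $\max\{p^{1/4}n^{-1/2},\eps^{1/2}(p/n)^{1/4}\}$ up to logarithms, as long as this exceeds $\eps$. The same expression appears in one regime of our results. That work examines the norm of the sample sum and its inner products with the observations, and two of our checks are affine-invariant analogues. It also notes that adaptive outliers can hide by being anticorrelated with the clean sum. In our problem the auxiliary mean is known, the law is otherwise unknown, and the task is to estimate the mean of another variable under an efficiency constraint. The power to choose which records are removed does not change the adaptive testing rate, but here it can change the rate by a power of $p$. Related bounds on the sensitivity of accurate Gaussian mean estimators are given in \citep{IKMS26}.

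Section~\ref{sec:method} defines the weights. Section~\ref{sec:theory} states their efficiency, robustness and optimality, and draws consequences for the MHDE. The main proofs are in the appendices.

\subsection{Background}

We sample $n$ units independently, for instance with probability proportional to size and with replacement. Unit $i$ has an auxiliary vector $x_i\in\R^p$, an outcome $y_i$ and a design weight $d_i$, normalized so that $d_iy_i$ is unbiased for the population mean. We absorb the design weights by setting $X_i=d_ix_i$ and $Y_i=d_iy_i$, and call $(X_i,Y_i)$ a \emph{record}. The records are i.i.d.\ with some law $P$. The benchmark $\mu=\E X$ is known, and the target is $\theta=\E Y$. With bounded outcomes and design weights, we can rescale so that $|Y|\le1$.

Let $\cP=\cP(p,t)$ be the set of laws on $\R^p\times[-1,1]$ for which $\Sigma=\mathrm{Cov}(X)$ is nonsingular and
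\[
(X-\mu)\tr\Sigma^{-1}(X-\mu)\le t^2\quad\text{almost surely}.
\]
The left side has mean $p$, so $t\asymp\sqrt p$ is the case without high-leverage units.

A \emph{weighting} is a measurable map $w$ from $(X_1,\dots,X_n,\mu)$ to $\R^n$. It may depend on $n$, $p$ and $t$, and it gives the estimate $\hat\theta_w=\sum_iw_iY_i$. The choice $w_i=1/n$ leaves the design weights unchanged. We do not require weights to be positive or exactly calibrated.

The optimal regression estimator has asymptotic variance $V(P)=\min_b\Var(Y-b\tr X)$. We call $w$ \emph{$\eta$-efficient} if, on clean data,
\begin{equation}\label{eq:eff}
n\,\E_P(\hat\theta_w-\theta)^2\le V(P)+\eta\qquad\text{for all }P\in\cP .
\end{equation}
The design weights satisfy \eqref{eq:eff} with $\eta=1$ and with no smaller value. Thus any fixed $\eta<1$ asks only for some uniform improvement on them.

Contamination replaces records by arbitrary points of $\R^p\times[-1,1]$. The benchmark stays correct. We use three nested models \citep[cf.][]{Huber64,DK23}.
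\begin{enumerate}
\item[(H)] \emph{Huber.} Each record is marked independently with probability $\eps$. Marked records are replaced by independent draws from a fixed law.
\item[(A)] \emph{Adaptive.} Records are marked in the same way. The replacements may be any randomized function of the marks and the original sample.
\item[(T)] \emph{Targeted.} The choice of records to replace may also depend on the sample. Their number is stochastically at most $\mathrm{Bin}(n,\eps)$.
\end{enumerate}
In each model the mechanism may depend on $P$ and $w$, and level $\eps$ includes all lower levels.

\subsection{Notation}

For $\bullet\in\{\mathrm H,\mathrm A,\mathrm T\}$, let $R_\bullet(w,\eps)$ be the supremum of $\{\E(\hat\theta_w-\theta)^2\}^{1/2}$ over $P\in\cP$ and over contamination of type $\bullet$ and level $\eps$. The \emph{amplification factor} of $w$ is
\[
\mathrm{Amp}_\bullet(w)=\sup_{0\le\eps\le1/2}\frac{R_\bullet(w,\eps)}{\eps+n^{-1/2}} .
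\]
It is of order one for the design weights. With $s=\eps t\sqrt n$, define
\begin{align*}
\Psi_{\mathrm H}(s)&=\min\{s,\ (s^2\log n)^{1/4},\ p^{1/4}\},\\
\Psi_{\mathrm A}(s)&=\min\bigl\{s,\ \max\{(s^2\log n)^{1/4},\,p^{1/4}\},\ p^{1/2}\bigr\},\\
\Psi_{\mathrm T}(s)&=\min\{s,\ p^{1/2}\}.
\end{align*}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\lesssim$ for inequality up to a constant factor.

\section{Methodology}\label{sec:method}

From the observed, possibly contaminated, records compute
\begin{gather*}
z_i=X_i-\mu,\qquad G=\sum_iz_iz_i\tr,\qquad \lambda=-G^{-1}\sum_iz_i,\\
u_i=\lambda\tr z_i,\qquad h_i=z_i\tr G^{-1}z_i,\qquad Q=\sum_iu_i^2=\lambda\tr G\lambda .
\end{gather*}
Then $\sum_i(1+u_i)z_i=0$ and $\sum_iu_i=-Q$. Hence $(1+u_i)/(n-Q)$ are the usual linear calibration weights: they sum to one and reproduce $\mu$. The following example shows how they fail.

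\begin{example}\label{ex:greg}
Let $X=Y$ be a fair sign, so that $\mu=\theta=0$. Replace a fraction $\eps$ of the records by $(x_0,0)$. As $n\to\infty$, $\lambda\to-\eps x_0/(1-\eps+\eps x_0^2)$, and the calibrated estimate converges to
\[
-\eps x_0/(1+\eps x_0^2).
\]
For $x_0=t$ and small $\eps$, this is about $-\eps t$. For $x_0=\eps^{-1/2}$, it is $-\sqrt\eps/2$. The false records report the true mean and receive less than average weight. The bias comes from the weights of the honest records, and it remains if the false records are deleted after calibration.
\end{example}

Fix $K\ge1$ and let $\tau=4t\sqrt{\log n/n}$. Let $\cA$ be the event that $G$ is nonsingular and
\begin{equation}\label{eq:checks}
\max_ih_i\le 2t^2/n,\qquad \max_i|u_i|\le\tau,\qquad |Q-p|\le K\sqrt p .
\end{equation}
The \emph{checked calibration weights} are
\[
w_i^K=\begin{cases}(1+u_i)/(n-Q)&\text{on }\cA,\\ 1/n&\text{otherwise.}\end{cases}
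\]
The third check is two-sided, so it also rejects samples that agree with the benchmarks too well. Its lower limit is what protects against adaptive contamination; see identity \eqref{eq:pyth}.

\subsection{A Note on Computation}

All quantities in \eqref{eq:checks} come from regressing the constant $1$ on the $z_i$ by least squares. The fitted values are $-u_i$ and the leverages are $h_i$. The cost is $O(np^2)$ operations. The method needs the bound $t$, but not $\Sigma$, $\eps$ or the type of contamination.

\section{Theory}\label{sec:theory}

We give three main results. The checked weights are efficient on clean data, their risk under contamination is governed by $\Psi_\bullet$, and no efficient weighting has risk of smaller order. We make two assumptions.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item (Design and population). The original records are i.i.d.\ with law $P\in\cP(p,t)$.\label{a:pop}
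\item (Dimension and leverage). $2p\le t^2\le n^\kappa$ for a fixed $\kappa\in(0,1/3)$.\label{a:dim}
\end{enumerate}

\subsection{Efficiency}

\begin{theorem}[Efficiency on clean data]\label{thm:eff}
Under Assumptions \ref{a:pop}--\ref{a:dim}, fix $K\ge1$. For all $n$ larger than a constant depending on $K$ and $\kappa$, a clean sample satisfies
\[
\Pr(\cA^c)\le13/K^2,\qquad n\,\E(\hat\theta_{w^K}-\theta)^2\le V(P)+15K^{-1/2}.
\]
In particular, $w^K$ is $\eta$-efficient if $K\ge(15/\eta)^2$.
\end{theorem}

\subsection{Robustness}

\begin{theorem}[Risk under contamination]\label{thm:upper}
Under Assumptions \ref{a:pop}--\ref{a:dim}, fix $K\ge1$. There are $C$ and $n_*$, depending only on $K$ and $\kappa$, such that for $n\ge n_*$, all $\eps\in[0,1/2]$ and each $\bullet\in\{\mathrm H,\mathrm A,\mathrm T\}$,
\[
R_\bullet(w^K,\eps)\le C\left\{\eps+\frac{1+\Psi_\bullet(\eps t\sqrt n)}{\sqrt n}\right\}.
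\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\begin{remark}
For $\eps\ge\sqrt{p/n}$, all three bounds are of order $\eps$. Ordinary linear calibration has asymptotic bias of order $\sqrt\eps$ by Example~\ref{ex:greg}.
\end{remark}

\subsection{Optimality}

\begin{theorem}[Lower bound for efficient weightings]\label{thm:lower}
Under Assumptions \ref{a:pop}--\ref{a:dim}, fix $\eta\in(0,1)$. There are $c>0$ and $n_*$, depending only on $\eta$ and $\kappa$, such that for $n\ge n_*$, all $\eps\in[0,1/2]$ and each $\bullet\in\{\mathrm H,\mathrm A,\mathrm T\}$, every $\eta$-efficient weighting satisfies
\[
R_\bullet(w,\eps)\ge c\left\{\eps+\frac{1+\Psi_\bullet(\eps t\sqrt n)}{\sqrt n}\right\}.
\]
This remains true if $\cP$ is restricted to laws with finite support and all outcomes, true and false, lie in $\{-1,1\}$.
\end{theorem}

The weighting in Theorem~\ref{thm:lower} may be chosen with knowledge of $\eps$ and of the contamination model. That knowledge therefore improves only constants.

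\begin{corollary}[Unavoidable amplification]\label{cor:amp}
Under Assumptions \ref{a:pop}--\ref{a:dim}, fix $\eta\in(0,1)$. For large $n$, with infima over $\eta$-efficient weightings and constants depending on $\eta$ and $\kappa$,
\begin{align*}
\inf_w\mathrm{Amp}_{\mathrm H}(w)&\asymp p^{1/4},\\
\inf_w\mathrm{Amp}_{\mathrm A}(w)&\asymp\min\{(t^2\log n)^{1/4},\,p^{1/2}\},\\
\inf_w\mathrm{Amp}_{\mathrm T}(w)&\asymp p^{1/2}.
\end{align*}
\end{corollary}

\begin{proof}
The function $\Psi_\bullet(s)$ is nondecreasing and $\Psi_\bullet(s)/s$ is nonincreasing. Hence $\Psi_\bullet(\eps t\sqrt n)\le(1+\eps\sqrt n)\Psi_\bullet(t)$, and Theorems~\ref{thm:eff} and~\ref{thm:upper} bound the infimum by a multiple of $\Psi_\bullet(t)$. Theorem~\ref{thm:lower} at $\eps=n^{-1/2}$ gives the reverse bound. Since $t\ge\sqrt p$, $\Psi_\bullet(t)$ has the stated values.
\end{proof}

The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}. It has three parts. First, efficiency forces the weights to move along the apparent sampling error of the auxiliary means. Second, false records can turn that apparent error toward the regression direction of the outcome, while its distribution stays nearly unchanged. Third, the false records can be hidden among many rare groups of honest units, so that the weights cannot recover this direction and avoid it.

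\subsection{Consequences for Estimation}

An estimator that sees the outcome escapes the lower bound. It suffices to limit the calibration correction, in the manner of Efron and Morris \citep{EM71}.

\begin{proposition}[Outcome-specific estimation]\label{prop:clip}
Let $\bar Y$ be the mean of the observed $Y_i$, and let $\tilde\theta$ be the point of $[\bar Y-K/\sqrt n,\ \bar Y+K/\sqrt n]$ closest to $\hat\theta_{w^K}$. Under the conditions of Theorem~\ref{thm:eff}, $n\E(\tilde\theta-\theta)^2\le V(P)+24K^{-1/2}$ on clean data. In all three contamination models, the root mean square error of $\tilde\theta$ is at most $4\eps+(K+3)/\sqrt n$.
\end{proposition}

The proof is in Appendix~\ref{app:eff}. The estimator $\tilde\theta$ is nonlinear in the outcome, so estimates for subgroups need not add up to the estimate for their union. By Corollary~\ref{cor:amp}, its guarantees cannot be obtained from a common column of outcome-blind weights.

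Now let the outcome take values in a fixed finite set, with probabilities $f_{\psi_0}$ from a model $\{f_\psi\}$. Put $\hat f(y)=\sum_iw_id_i\1\{y_i=y\}$. The MHDE $\hat\psi$ is any measurable maximizer of $\sum_y\{\hat f(y)f_\psi(y)\}^{1/2}$.

\begin{corollary}[MHDE with calibrated weights]\label{cor:mhde}
Under Assumptions \ref{a:pop}--\ref{a:dim}, suppose that for a constant $C_0$ the design weights of true and false records lie in $[0,C_0]$, that $\min_yf_{\psi_0}(y)\ge1/C_0$, and that $\|\psi-\psi_0\|\le C_0\|\sqrt{f_\psi}-\sqrt{f_{\psi_0}}\|$ for all $\psi$. With the weights $w^K$, the root mean square error of $\hat\psi$ obeys the bound of Theorem~\ref{thm:upper}, with a constant that also depends on $C_0$ and the number of categories.

Conversely, take the Bernoulli model, equal design weights, and any $\eta$-efficient weighting, $\eta<1$, whose weights are nonnegative and sum to one. Then the worst-case root mean square error of the MHDE obeys the bound of Theorem~\ref{thm:lower}.
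\end{corollary}

\begin{proof}
The MHDE minimizes $\|\sqrt{f_\psi}-\hat f^{1/2}\|$. Therefore
\[
\bigl\|\sqrt{f_{\hat\psi}}-\sqrt{f_{\psi_0}}\bigr\|\le2\bigl\|\hat f^{1/2}-\sqrt{f_{\psi_0}}\bigr\|\le2C_0^{1/2}\|\hat f-f_{\psi_0}\| .
\]
Apply Theorem~\ref{thm:upper} to $d_i\1\{y_i=y\}/C_0$ for each category $y$. In the Bernoulli model, parametrized by the mean of the $\pm1$ outcome, the MHDE equals $\hat\theta_w$. The last sentence of Theorem~\ref{thm:lower} then applies.
\end{proof}

\section{Discussion}

Under Assumptions \ref{a:pop}--\ref{a:dim}, the amplification of contamination by calibration is a property of every efficient outcome-blind weighting. Changing the calibration distance or trimming the weights cannot remove it while preserving \eqref{eq:eff}, and for binary outcomes the MHDE inherits it. Three checks on the ordinary weights reduce it to the smallest possible order. A user who also has the design weights can reduce it to a constant for any one outcome, which is a reason to release both sets of weights.

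The results have limits. They are worst-case statements over $\cP$, and special auxiliary structures or further population information may allow less amplification. The constants are not optimized. We have not treated clustered designs, large sampling fractions, unbounded outcomes, $t^2\ge n^{1/3}$, or the kernel-based MHDE for continuous data. We have also assumed that the design weights are unbiased. Under substantial nonresponse bias, the checks \eqref{eq:checks} would reject a correction that is needed, and a different analysis is required.

\begin{appendices}

\section{Proof of the Upper Bounds}\label{app:upper}

In this appendix $n$ is large, constants depend only on $K$ and $\kappa$, and $\hat\theta=\hat\theta_{w^K}$. The weights do not change under invertible linear maps of the $z_i$. We may therefore assume that a clean record has $\E z=0$, $\E zz\tr=I$ and $\|z\|\le t$. Put
\[
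b=\E zY,\qquad e=Y-\theta-b\tr z,\qquad \Delta=7t\sqrt{\log n/n}.
\]
Then $\|b\|\le1$, $\E e=0$, $\E ez=0$, $\E e^2=V(P)\le1$ and $|e|\le3t$. Assumption \ref{a:dim} gives $\Delta\sqrt p\to0$, $\tau\to0$ and $t\sqrt p\le t^2=o(\sqrt n)$. On $\cA$ we have $Q\lesssim p$. Thus the weights always form a probability vector, and $|\hat\theta-\theta|\le2$.

Define $e_i=Y_i-\theta-b\tr z_i$ for every observed record, true or false. On $\cA$, the calibration equation gives
\begin{equation}\label{eq:resid}
(n-Q)(\hat\theta-\theta)=\sum_i(1+u_i)(Y_i-\theta)=\sum_i(1+\lambda\tr z_i)e_i .
\end{equation}

\subsection{Technical Lemma}

\begin{lemma}[Clean sums]\label{lem:clean}
Take $n_0\in[n/4,n]$ independent clean records. Let $\zeta=n_0^{-1/2}\sum z_i$, $G_0=\sum z_iz_i\tr$ and $\cE=\{\|G_0/n_0-I\|\le\Delta\}$. Then
\[
\Pr(\cE^c)\le n^{-3},\qquad \E\|\zeta\|^2=p,\qquad\Var\|\zeta\|^2\le3p,\qquad\E(b\tr\zeta)^4\le4 .
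\]
On $\cE$, $\|n_0G_0^{-1}-I\|\le2\Delta$.
\end{lemma}

\begin{proof}
The matrices $z_iz_i\tr$ are independent and positive semidefinite, with mean $I$ and norm at most $t^2$. For such matrices and $\Delta\le1$, the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp12} gives $\Pr(\cE^c)\le2p\exp\{-n_0\Delta^2/(3t^2)\}$, which is at most $2pn^{-4}$. Expanding the sums gives $\Var\|\zeta\|^2\le2p+\E\|z\|^4/n_0\le2p+t^2p/n_0$ and $\E(b\tr\zeta)^4\le3+t^2/n_0$. The last claim holds because $\Delta\le1/2$.
\end{proof}

\subsection{Efficiency}\label{app:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Apply Lemma~\ref{lem:clean} with $n_0=n$. By Chebyshev's inequality, $|\|\zeta\|^2-p|\le K\sqrt p/2$ with probability at least $1-12/K^2$. Suppose that this event and $\cE$ occur. Then $h_i\le2t^2/n$ and $|Q-\|\zeta\|^2|\le2\Delta\|\zeta\|^2=o(\sqrt p)$, so the first and third checks pass. Moreover,
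\[
|u_i|\le\frac1n\Bigl|z_i\tr\sum_{j\ne i}z_j\Bigr|+\frac{t^2}n+\frac{2\Delta t\|\zeta\|}{\sqrt n},
\]
and the last two terms are $o(t/\sqrt n)$. Given $z_i$, the variables $z_i\tr z_j$ are independent and centered, are bounded by $t^2$, and have variance at most $t^2$. By Bernstein's inequality, their sum exceeds $3t\sqrt{n\log n}$ in absolute value with probability at most $2n^{-4}$. A union bound yields $\Pr(\cA^c)\le13/K^2$.

On $\cA\cap\cE$ we have $\|\lambda\|^2\le2Q/n\lesssim p/n$. Also $\E\|\sum z_ie_i\|^2\le nt^2$. Hence the term $\lambda\tr\sum z_ie_i$ in \eqref{eq:resid}, restricted to this event, has $L^2$ norm $O(t\sqrt p)=o(\sqrt n)$. On $\cA^c$, $\hat\theta=\bar Y$. The event $\cE^c$ is negligible because $\Pr(\cE^c)\le n^{-3}$ and $|e_i|\le3t$. Thus
\begin{equation}\label{eq:expand}
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_ie_i+\1_{\cA^c}\,b\tr\zeta+o_{L^2}(1),
\end{equation}
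uniformly over $\cP$. By the Cauchy--Schwarz inequality, the middle term has $L^2$ norm at most $(52/K^2)^{1/4}$. So the left side has $L^2$ norm at most $V(P)^{1/2}+3K^{-1/2}$. Squaring proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
On clean data, \eqref{eq:expand} gives $\sqrt n(\hat\theta-\bar Y)=-\1_\cA b\tr\zeta+o_{L^2}(1)$. Since $(|x|-K)_+\le x^2/(4K)$, the $L^2$ norm of $\sqrt n(\tilde\theta-\hat\theta)$ is at most $1/(2K)+o(1)$. Hence that of $\sqrt n(\tilde\theta-\theta)$ is at most $V(P)^{1/2}+4K^{-1/2}$, which gives the first claim.

If $k$ records are replaced, then $|\tilde\theta-\theta|\le|\bar Y^\circ-\theta|+2k/n+K/\sqrt n$, where $\bar Y^\circ$ is the original sample mean. Finally, $(\E k^2)^{1/2}\le2\eps n+1$.
\end{proof}

\subsection{Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F$ be the set of replaced records, $k=|F|$ and $G_F=\sum_{i\in F}z_iz_i\tr$. A circle marks the original values. We have $|\bar Y-\theta|\le|\bar Y^\circ-\theta|+2k/n$, whose $L^2$ norm is $O(\eps+n^{-1/2})$. It therefore suffices to work on $\cA$.

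\paragraph*{The bound $p^{1/2}$ in all models.}
On $\cA$,
\begin{equation}\label{eq:crude}
|\hat\theta-\bar Y|\le\frac{\sum_i|u_i+Q/n|}{n-Q}\le\frac{\sqrt{nQ}+Q}{n-Q}\lesssim\sqrt{p/n}.
\end{equation}

\paragraph*{The bound $s$ in all models.}
If $k>n/(4t^2)$, then $\sqrt{p/n}\le1/t\le4kt/n$, so \eqref{eq:crude} gives $|\hat\theta-\bar Y|\lesssim kt/n$.

Suppose that $k\le n/(4t^2)$ and that $\cE$ holds for the $n$ original records. Then $\frac n2I\preceq G-G_F\preceq2nI$. The first check gives $\trace(G^{-1}G_F)=\sum_Fh_i\le1/2$. Hence $G_F\preceq G/2$ and $G\preceq4nI$. It follows that $\|z_i\|^2\le4nh_i\le8t^2$ for every observed record, and that $\|\lambda\|^2\lesssim p/n$. Both $(1+\lambda\tr z_i)e_i$ and $(1+\lambda\tr z_i^\circ)e_i^\circ$ are therefore $O(t)$. By \eqref{eq:resid},
\[
n|\hat\theta-\theta|\lesssim\Bigl|\sum_ie_i^\circ\Bigr|+\sqrt{p/n}\,\Bigl\|\sum_iz_i^\circ e_i^\circ\Bigr\|+kt .
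\]
The right side has $L^2$ norm $O(\sqrt n+\eps nt)=O(\sqrt n(1+s))$. This proves the theorem for model T. Both bounds also hold in the two smaller models.

\paragraph*{Reduction in models H and A.}
Let $F$ be the marked set, and condition on it. We may assume $k\le3n/4$, since this fails with probability at most $e^{-n/8}$. The $n_0=n-k$ unmarked records are i.i.d.\ and clean. Let $\zeta$, $G_0$ and $\cE$ now refer to them. On $\cA\cap\cE$, $G\succeq G_0$ gives $\|\lambda\|^2\lesssim p/n$, and
\begin{align*}
(n-Q)(\hat\theta-\theta)={}&n_0b\tr\lambda+\sum_{i\notin F}(Y_i-\theta)\\
&+\lambda\tr\sum_{i\notin F}\{z_i(Y_i-\theta)-b\}+\sum_{i\in F}(1+u_i)(Y_i-\theta).
\end{align*}
On this event the last three terms have $L^2$ norms $O(\sqrt n)$, $O(p)$ and $O(k)$. It remains to bound $D=\sqrt n\,|b\tr\lambda|\,\1_{\cA\cap\cE}$.

\paragraph*{Adaptive contamination.}
Let $\lambda_0=-G_0^{-1}\sum_{i\notin F}z_i$ and $Q_0=\lambda_0\tr G_0\lambda_0$. Completing the square gives
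\[
\sum_{i\notin F}(1+u_i)^2=n_0-Q_0+(\lambda-\lambda_0)\tr G_0(\lambda-\lambda_0).
\]
The same sum over all records equals $n-Q$. Subtracting,
\begin{equation}\label{eq:pyth}
(\lambda-\lambda_0)\tr G_0(\lambda-\lambda_0)=Q_0-Q-\sum_{i\in F}(2u_i+u_i^2).
\end{equation}
On $\cA$, the right side is at most $|Q_0-p|+K\sqrt p+2k\tau$. On $\cE$,
\[
|Q_0-\|\zeta\|^2|\le2\Delta\|\zeta\|^2,\qquad \sqrt{n_0}\,|b\tr\lambda_0|\le|b\tr\zeta|+2\Delta\|\zeta\| .
\]
Lemma~\ref{lem:clean} and $\tau\E k=4s\sqrt{\log n}$ now give $\E D^2\lesssim\sqrt p+s\sqrt{\log n}$. This proves the theorem for model A.

\paragraph*{Huber contamination.}
Condition also on the false records, which are independent of the unmarked ones. Define
\[
B=(I+G_F/n_0)^{-1},\qquad v=n_0^{-1/2}B^{1/2}\sum_{i\in F}z_i,\qquad q=B^{1/2}\zeta+v .
\]
Here $B\preceq I$ and $v$ are fixed. Let $Z=v\tr B^{1/2}\zeta/\|v\|$, with $Z=0$ if $v=0$. Then $\E Z^2\le1$. On $\cE$ we can write $n_0G^{-1}=B^{1/2}(I+\Gamma)B^{1/2}$ with $\|\Gamma\|\le2\Delta$. Thus
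\begin{gather*}
Q=q\tr(I+\Gamma)q,\qquad-\sum_{i\in F}u_i=v\tr(I+\Gamma)q,\\
-\sqrt{n_0}\,b\tr\lambda=b\tr B^{1/2}(I+\Gamma)q .
\end{gather*}
On $\cA\cap\cE$, the first identity gives $\|q\|^2\lesssim p$, and so $\|\Gamma q\|\le1$. The third gives $D\lesssim|b\tr B\zeta|+\|v\|+1$, where $\E(b\tr B\zeta)^2\le1$. We bound $\|v\|$ on this event in two ways.

The second check gives $\|v\|^2-\|v\|(|Z|+1)\le k\tau$. Hence
\[
\|v\|^2\le2k\tau+(|Z|+1)^2 .
\]
The third check gives $\zeta\tr B\zeta+2\|v\|Z+\|v\|^2=\|q\|^2\le p+O(\sqrt p)$. Hence
\[
\|v\|^2\lesssim\sqrt p+Z^2+|\|\zeta\|^2-p|+\zeta\tr(I-B)\zeta .
\]
The last term is nonnegative and has conditional mean $\trace(I-B)=\trace(BG_F)/n_0$. On $\cA\cap\cE$ we have $B\preceq2n_0G^{-1}$, so this trace is at most $2\sum_Fh_i\le4kt^2/n$. The trace is fixed by the conditioning, so this bound holds whenever $\cA\cap\cE$ has positive conditional probability. Taking expectations,
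\[
\E D^2\lesssim1+\min\{s\sqrt{\log n},\ \sqrt p+\eps t^2\}.
\]
Since $\eps t^2\le\eps\sqrt n\le1+n\eps^2$, the theorem follows for model H.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Fix an $\eta$-efficient weighting and write $R=R_\bullet(w,\eps)$. Constants depend only on $\eta$ and $\kappa$. Symbols introduced in Appendix~\ref{app:upper} are free for reuse.

First, $R\gtrsim\eps+n^{-1/2}$. To see this, let $X$ be uniform on $\{\pm\sqrt p\,\mathbf e_l\}$, where the $\mathbf e_l$ are the coordinate vectors, and let $Y$ be an independent sign with mean $\theta$. The samples for $\theta=n^{-1/2}/2$ and $\theta=0$ have Kullback--Leibler divergence at most $1/4$. The two-point method gives $R\gtrsim n^{-1/2}$. Contaminating $\theta=0$ with $Y=1$ produces the clean law for $\theta=\eps$, so $R\ge\eps/2$.

It therefore suffices to prove
\begin{equation}\label{eq:goal}
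R+\eps+n^{-1/2}\gtrsim\Psi/\sqrt n
\end{equation}
in the following four cases. The letter in each name is the contamination model, and $\Psi_{\mathrm A}$ is the larger of the values for A1 and A2. The columns $m$ and $L$ are used below.
\[
\begin{array}{llcc}
\toprule
\text{Case}&\Psi&m&L\\ \midrule
\mathrm H&\min\{s,(s^2\log n)^{1/4},p^{1/4}\}&\lceil\Psi^2/\log n\rceil&c_1^2\Psi^2/m\\
\mathrm{A1}&\min\{s,p^{1/4}\}&1&0\\
\mathrm{A2}&\min\{s,(s^2\log n)^{1/4},p^{1/2}\}&\lceil\Psi^2/\log n\rceil&c_1^2\Psi^2/m\\
\mathrm T&\min\{s,p^{1/2}\}&1&0\\ \bottomrule
\end{array}
\]
Here $c_0=(1-\eta)^2/8$, and $c_1>0$ is fixed with $c_1^2\le c_0/8$ and $c_1^2<(1-3\kappa)/2$. Inequality \eqref{eq:goal} is trivial for bounded $\Psi$. We may thus assume that $\Psi\ge1$ and that $p$ is large. All $o(\cdot)$ terms are uniform as $p\to\infty$; recall that $n\ge p^{1/\kappa}$.

\subsection{Parameters and Populations}

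Set
\begin{gather*}
M=\Bigl\lceil\frac{m^2e^Lp\log p}{\Psi^2}\Bigr\rceil,\qquad\omega=\frac{c_1\Psi}{t\sqrt{nm}},\qquad\rho=\frac t{4\sqrt p},\\
\alpha=\frac{(1-\eta)n}{2p},\qquad\nu=2\alpha+\frac n{p(1+\omega M)},\qquad\varphi=\omega\rho\sqrt{\nu pm}.
\end{gather*}
In every case, $m\le2\Psi^2\le2p$, $m\Psi^2\le2s^2$ and $L\le c_1^2\min\{p,\log n\}$. It follows that $m<M\le e^p$ and
\begin{equation}\label{eq:small}
\omega m\le\eps,\qquad\frac{\omega Mt^2}p\lesssim\frac{t\Psi^2e^L\log p}{\sqrt n}\le n^{3\kappa/2+c_1^2-1/2}\log n=o(1).
\end{equation}
In particular $1/2\le\nu p/n\le2-\eta$, and so
\begin{equation}\label{eq:phi}
\frac{c_1\Psi}{6\sqrt p}\le\varphi\le\frac{c_1\Psi}{2\sqrt p}\le\frac{c_1}2 .
\end{equation}

Let $\xi\in(-1,1)^p$, $\sigma\in\{-1,1\}^p$, $J\subset\{1,\dots,M\}$, and $a_j\in\R^p$ for $j\in J$. Put
\begin{equation}\label{eq:mu}
\mu=\xi/\sqrt p-\omega\rho\sum_{j\in J}a_j .
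\end{equation}
The population $P(\xi,a_J,\sigma)$ has two kinds of record.
\begin{itemize}
\item With probability $1/(1+\omega|J|)$ the record is \emph{regular}. Its label is $(l,\chi)$, where $l$ is uniform on $\{1,\dots,p\}$ and $\chi$ is a sign with mean $\xi_l$. Its values are $X=\sqrt p\,\chi\mathbf e_l$ and $Y=\sigma_l\chi$.
\item For each $j\in J$, with probability $\omega/(1+\omega|J|)$ the record is \emph{rare} with label $j$. Then $X=\mu-\rho a_j$, and $Y$ is an independent fair sign.
\end{itemize}
Direct calculation gives $\E X=\mu$ and $\theta=\sigma\tr\xi/\{p(1+\omega|J|)\}$.

Call the population \emph{admissible} if $\|\xi\|\le1$ and $\max_J\|a_j\|\le3\sqrt p$. In that case \eqref{eq:small} gives
\[
\Sigma\succeq\frac{I-\xi\xi\tr/p}{1+\omega M}\succeq(1-o(1))I,\qquad\|\mu\|\le p^{-1/2}+\omega Mt=o(\sqrt p).
\]
Since $\sqrt p\le t/\sqrt2$, we get $\|X-\mu\|\le3t/4$ and $\|X\|\le t$. Admissible populations therefore belong to $\cP$. Regular records satisfy $Y=\sigma\tr X/\sqrt p$ exactly. Hence the average of $V(P)$ over uniform $\sigma$ is at most
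\begin{equation}\label{eq:V}
\omega M(1+t^2/p)=o(1).
\end{equation}

Give the $\xi_l$ independent priors with density proportional to $(1-x^2)^\alpha$, and let the $a_j$ be independent $N(0,I)$ vectors. Since $\xi_l^2$ has the $\mathrm{Beta}(1/2,\alpha+1)$ law,
\begin{equation}\label{eq:mom}
\E[\xi_l^{2j}(1-\xi_l^2)^{-2}]\lesssim\alpha^{-j},\qquad j=1,2,3.
\end{equation}
Gaussian concentration gives $\Pr(\|a_j\|>3\sqrt p)\le e^{-2p}$. By Markov's inequality for $\|\xi\|^2$ and a union bound, the population is inadmissible with probability $O(p^2/n+e^{-p})$.

\subsection{Technical Lemmas}

Let $\cD$ be the list of labels of $n$ independent records when $J=\{1,\dots,M\}$. Its law depends on the population only through $\xi$. Let $N_l$ be the number of regular records with index $l$, and let $T_l$ be the sum of their signs. Note that $\nu=2\alpha+\E N_l$. Define
\[
\bar\xi=(T_l/\nu)_{l\le p},\qquad\zeta=\sqrt\nu\,(\xi-\bar\xi).
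\]

\begin{lemma}[Gaussian approximation]\label{lem:bvm}
Under the prior, $\E\|\zeta\|^2\lesssim p$. The law of $(\cD,\zeta)$ is within total variation distance $O(p/\sqrt n)$ of the product of the law of $\cD$ and $N(0,I)$.
\end{lemma}

\begin{proof}
Since $\alpha\asymp\nu$, we have $\E\xi_l^2\lesssim1/\nu$ and $\E T_l^2\le\E N_l+\E N_l^2\,\E\xi_l^2\lesssim\nu$. This gives the first claim.

Given $\cD$, the $\xi_l$ are independent, with densities proportional to
\[
(1+x)^{\alpha+(N_l+T_l)/2}(1-x)^{\alpha+(N_l-T_l)/2}.
\]
The logarithmic derivative at $\xi_l$ is $U_l/(1-\xi_l^2)$, where $U_l=T_l-(N_l+2\alpha)\xi_l$. That of $N(\bar\xi_l,1/\nu)$ is $U_l+(N_l-\E N_l)\xi_l$. Their difference is
\[
\Omega_l=\frac{U_l\xi_l^2}{1-\xi_l^2}-(N_l-\E N_l)\xi_l .
\]
We have $\E(U_l^2\mid\xi)\le\nu+4\alpha^2\xi_l^2$. Also, $N_l$ is independent of $\xi$ and has variance at most $\nu$. Hence \eqref{eq:mom} gives $\E\Omega_l^2\lesssim1$.

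For a normal density $g$ with variance $1/\nu$, the logarithmic Sobolev inequality \citep{Gross75} states that $\mathrm{KL}(f\|g)\le(2\nu)^{-1}\int\{(\log(f/g))'\}^2f$. It applies here because the square root of the posterior density is continuously differentiable with compact support. Summing over $l$, the expected divergence is $O(p/\nu)=O(p^2/n)$. Pinsker's inequality completes the proof.
\end{proof}

We next summarize the weighting by a vector in $\R^p$. Take labels $\cD$, any $\zeta'\in\R^p$ and any $a=(a_1,\dots,a_M)$. Define $\mu$ by \eqref{eq:mu}, with $J=\{1,\dots,M\}$ and with $\bar\xi+\zeta'/\sqrt\nu$ in place of $\xi$. Assign the $X_i$ from their labels, and apply $w$ to $(X_1,\dots,X_n,\mu)$. Define $\delta=\delta(\cD,\zeta',a)$ by
\[
\bar\xi_l+\delta_l/\sqrt\nu=p(1+\omega M)\sum_{i\text{ regular with index }l}w_i\chi_i .
\]
This function does not involve $\sigma$, because the weights do not see the outcomes. Averaging over the fair signs of the rare records, the estimate has conditional mean
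\begin{equation}\label{eq:cond}
\frac{\sigma\tr(\bar\xi+\delta/\sqrt\nu)}{p(1+\omega M)} .
\end{equation}
Let $\Pr_v$ be the law under which $\cD$ has its marginal distribution, $\zeta'\sim N(0,vI)$ and $a_j\sim N(0,I)$, all independently.

\begin{lemma}[Efficient weights follow the apparent error]\label{lem:track}
There is a set $\cG$ of triples $(\cD,\zeta',a)$ with $\Pr_1(\cG)\ge2c_0$ on which
\[
\delta\tr\zeta'\ge c_0p,\qquad\|\delta\|\le3\sqrt p,\qquad\|\zeta'\|^2\le2p,\qquad\sum_l(\zeta'_l)^6\le16p .
\]
\end{lemma}

\begin{proof}
A clean sample from a population with $J=\{1,\dots,M\}$ corresponds to $\zeta'=\zeta$. For admissible $(\xi,a)$, \eqref{eq:eff}, \eqref{eq:cond} and Jensen's inequality give
\[
\frac{n\,\E[\{\sigma\tr(\delta-\zeta)\}^2\mid\xi,a]}{\nu p^2(1+\omega M)^2}\le V(P)+\eta
\]
for every $\sigma$. Average over $\sigma$ and use \eqref{eq:V}. Since $\eta(2-\eta)=1-8c_0$, we obtain
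\[
\E[\|\delta-\zeta\|^2\mid\xi,a]\le(1-8c_0+o(1))p .
\]
By Markov's inequality, $\|\delta-\zeta\|^2\le(1-4c_0)p$ with probability at least $4c_0-o(1)$ under the prior. By Lemma~\ref{lem:bvm}, the same holds for $\|\delta-\zeta'\|^2$ under $\Pr_1$.

Let $\cG$ be the intersection of this event with $(1-2c_0)p\le\|\zeta'\|^2\le2p$ and $\sum_l(\zeta_l')^6\le16p$. By the law of large numbers, $\Pr_1(\cG)\ge4c_0-o(1)$. On $\cG$ we have $2\delta\tr\zeta'\ge\|\zeta'\|^2-\|\delta-\zeta'\|^2\ge2c_0p$ and $\|\delta\|\le(1+\sqrt2)\sqrt p$.
\end{proof}

The next construction turns the true error $\zeta$ into an apparent error $\zeta'$ that is correlated with the outcome. Its parameters are as follows.
\[
\begin{array}{lccc}
\toprule
\text{Case}&r&v&\gamma\\ \midrule
\mathrm H&\varphi&1/(1-\varphi^2)&\varphi\\
\mathrm{A1}&0&1-\varphi^2&\varphi/(1-\varphi^2)\\
\mathrm{A2}&(1-\sqrt{1-\varphi^2})/\varphi&1&\varphi/\sqrt{1-\varphi^2}\\
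\mathrm T&0&1&\varphi\\ \bottomrule
\end{array}
\]
In all cases, $0\le r\le\varphi\le\gamma\le c_1$.

Define a law $\Pr^*$ as follows. Independently, draw $\cD$ from its marginal distribution, a uniform $m$-subset $S$ of $\{1,\dots,M\}$, $\zeta'\sim N(0,vI)$, and $g_1,\dots,g_M\sim N(0,I)$. Put $\bar g=m^{-1/2}\sum_Sg_j$ and
\begin{gather}
a_j=g_j+\frac{r\zeta'}{\sqrt m}\1\{j\in S\},\qquad\beta=\bar g+\gamma\zeta',\qquad\sigma=\sign(\beta),\notag\\
\zeta=\zeta'-\frac\varphi{\sqrt m}\sum_{j\in S}a_j+\varphi a^\circ .\label{eq:link}
\end{gather}
The sign is taken coordinatewise, and $a^\circ=0$ except in Case T. In Case T, draw an independent $\beta^\circ\sim N(0,(1+\varphi^2)I)$ and set
\[
a^\circ=\{\beta^\circ-\varphi(\zeta'-\varphi\bar g)\}/(1+\varphi^2).
\]

\begin{lemma}[Turning the sampling error]\label{lem:turn}
Under $\Pr^*$ and given $S$, $\zeta$ is $N(0,I)$ and is independent of $\beta$. In Case H, $\zeta$ is independent of $(\beta,a_S)$. In Case T, $a^\circ$ is $N(0,I)$, and $\zeta$, $a^\circ$ and $\beta$ are independent.
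\end{lemma}

\begin{proof}
All vectors are centered and jointly Gaussian, with covariances proportional to $I$. In the first three cases, $\zeta=(1-\varphi r)\zeta'-\varphi\bar g$. The table gives
\[
(1-\varphi r)^2v+\varphi^2=1,\qquad\gamma(1-\varphi r)v-\varphi=0 .
\]
These are the variance of $\zeta$ and its covariance with $\beta$. In Case H, its covariance with $a_j$ for $j\in S$ is $\{r(1-\varphi r)v-\varphi\}/\sqrt m=0$.

In Case T, the vectors $y=\zeta'-\varphi\bar g$, $\beta$ and $\beta^\circ$ are independent $N(0,(1+\varphi^2)I)$. The claim follows from $(\zeta,a^\circ)=(y+\varphi\beta^\circ,\ \beta^\circ-\varphi y)/(1+\varphi^2)$.
\end{proof}

The last lemma uses a vector-valued form of the second moment method for sparse mixtures \citep{IS03}.

\begin{lemma}[The weights cannot avoid the hidden direction]\label{lem:hide}
$\E^*[\sigma\tr\delta\,\1_\cG]\gtrsim\Psi\sqrt p$.
\end{lemma}

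\begin{proof}
Fix $\zeta'$ with $\|\zeta'\|^2\le2p$, and let $x=r\zeta'/\sqrt m$. By \eqref{eq:phi}, $\|x\|^2\le L$. Given $\zeta'$ and $S$, the likelihood ratio of $a$ under $\Pr^*$ relative to $\Pr_v$ is
\[
\Lambda_S=\prod_{j\in S}\exp(x\tr a_j-\|x\|^2/2).
\]
The sign vector is a function $\sigma_S$ of $a_S$. Its conditional mean under $\Pr^*$ is the vector $f$ with $f_l=2\Phi(\gamma\zeta_l')-1$, where $\Phi$ is the standard normal distribution function. Let $\Xi$ be the average of $\Lambda_S\sigma_S-f$ over all $m$-subsets $S$. Neither $\delta$ nor $\cG$ involves $S$, so
\begin{equation}\label{eq:change}
\E^*[\sigma\tr\delta\,\1_\cG]=\E_v[(f+\Xi)\tr\delta\,\1_\cG].
\end{equation}

Under $\Pr_v$ and given $\zeta'$, each $\Lambda_S\sigma_S-f$ is centered. The terms for disjoint sets $S,S'$ are independent. For other pairs, their expected inner product is at most $p\,\E_v(\Lambda_S\Lambda_{S'}\mid\zeta')\le pe^{L|S\cap S'|}$. Independent uniform subsets satisfy $\Pr(|S\cap S'|\ge j)\le\binom mj(m/M)^j$. Therefore
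\[
\E_v(\|\Xi\|^2\mid\zeta')\le p\{\exp(m^2e^L/M)-1\}\le2\Psi^2/\log p .
\]
Since $\|\delta\|\le3\sqrt p$ on $\cG$, $\Xi$ contributes $o(\Psi\sqrt p)$ to \eqref{eq:change}.

Taylor's theorem gives $|f_l-\sqrt{2/\pi}\,\gamma\zeta_l'|\le|\gamma\zeta_l'|^3/6$. On $\cG$, the Cauchy--Schwarz inequality and $\gamma^2\le c_0/8$ yield
\[
f\tr\delta\ge\sqrt{2/\pi}\,\gamma c_0p-2\gamma^3p\ge c_0\varphi p/2 .
\]
Finally, $v\ne1$ only in Cases H and A1, where $\Psi^2\le\sqrt p$. By Pinsker's inequality, $\Pr_v$ and $\Pr_1$ then differ in total variation by at most $\sqrt p\,|v-1|\le2\sqrt p\,\varphi^2\le c_1^2\le c_0$. Thus $\Pr_v(\cG)\ge c_0$ in all cases. The contribution of $f$ to \eqref{eq:change} is at least $c_0^2\varphi p/2$, and \eqref{eq:phi} proves the claim.
\end{proof}

\subsection{The Contaminated Sample}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random population and a contamination mechanism whose joint law is close to $\Pr^*$.

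\paragraph*{The population.}
Independently, draw a uniform $m$-subset $S$, $\xi$ from its prior, $a_j\sim N(0,I)$ for $j\notin S$, and $\beta$ from its marginal law under $\Pr^*$. Put $\sigma=\sign(\beta)$. In Cases H, A1 and A2, the population is $P(\xi,a_{S^c},\sigma)$. In Case T, also draw an independent $a^\circ\sim N(0,I)$. The population then uses all $M$ rare labels, with $a^\circ$ at the single label in $S$.

\paragraph*{The contamination.}
Let $\eps'=\omega m/(1+\omega M)$, so that $\eps'\le\eps$ by \eqref{eq:small}. In the first three cases, mark the records at level $\eps'$ and give each marked record a uniform label from $S$. In Case T, select the records whose label lies in $S$. Their number is $\mathrm{Bin}(n,\eps')$.

In every case, each rare label now has probability $\omega/(1+\omega M)$. So $(\cD,\zeta)$ has the law described in Lemma~\ref{lem:bvm}, and it is independent of $(S,a_{S^c},\beta,a^\circ)$.

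Draw $(\zeta',a_S)$ from its Gaussian conditional law under $\Pr^*$, given $S$, $\zeta$, $\beta$ and, in Case T, $a^\circ$. In particular, \eqref{eq:link} holds. Replace each record with label $j\in S$ by $X=\mu-\rho a_j$ and a fresh fair sign $Y$, where $\mu$ is the true benchmark. Labels are almost surely determined by the $X$ values, so this is a valid mechanism of type A or T. In Case H, Lemma~\ref{lem:turn} allows $a_S$ to be drawn from $\beta$ before sampling, with $\zeta'$ then defined by \eqref{eq:link}. Given $a_S$ and the population, the false records are i.i.d., so the contamination is of Huber type.

\paragraph*{What the weighting sees.}
By \eqref{eq:link} and the definition of $\varphi$, the true benchmark satisfies
\[
\mu=\frac\xi{\sqrt p}-\omega\rho\Bigl(\sum_{j\notin S}a_j+a^\circ\Bigr)=\frac{\bar\xi+\zeta'/\sqrt\nu}{\sqrt p}-\omega\rho\sum_{j=1}^Ma_j .
\]
The input to $w$ is thus exactly the one used to define $\delta(\cD,\zeta',a)$.

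If $\zeta$ were $N(0,I)$ and independent of $\cD$, then $(\cD,\zeta',a,\sigma)$ would have its law under $\Pr^*$, by Lemma~\ref{lem:turn}. These variables are generated from $(\cD,\zeta)$ by a fixed Markov kernel. By Lemma~\ref{lem:bvm}, their actual law is within total variation distance $O(p/\sqrt n)$ of their law under $\Pr^*$. On $\cG$ we have $|\sigma\tr\delta|\le3p$. Writing $\mathrm{Ad}$ for the event that the population is admissible, we get
\begin{equation}\label{eq:big}
\E[|\sigma\tr\delta|\,\1_{\mathrm{Ad}}]\ge\E^*[\sigma\tr\delta\,\1_\cG]-O\bigl(p\{p/\sqrt n+p^2/n+e^{-p}\}\bigr)\gtrsim\Psi\sqrt p .
\end{equation}
The last step uses Lemma~\ref{lem:hide} and $p^3=o(n)$, which makes the error term $o(\sqrt p)$.

\paragraph*{Conclusion.}
By \eqref{eq:cond}, the conditional mean of $\hat\theta_w-\theta$ over the fair signs differs from
\[
\frac{\sigma\tr(\delta-\zeta)}{p\sqrt\nu\,(1+\omega M)}
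\]
by at most $\omega m\le\eps$. Given any admissible population and its contamination mechanism, $\E|\hat\theta_w-\theta|\le R$. The vector $\sigma$ is uniform and independent of $\zeta$, so $\E|\sigma\tr\zeta|\le(\E\|\zeta\|^2)^{1/2}\lesssim\sqrt p$. Hence
\[
\E[|\sigma\tr\delta|\,\1_{\mathrm{Ad}}]\le2p\sqrt\nu\,(R+\eps)+\E|\sigma\tr\zeta|\lesssim\sqrt{np}\,(R+\eps+n^{-1/2}).
\]
Together with \eqref{eq:big}, this proves \eqref{eq:goal}. Every population used has finite support, and every outcome used is a sign.
\end{proof}

\end{appendices}

\end{document}
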